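# Distributed Mean Estimation under Informed Packet Loss: Exact Error Floors and the Optimality of Hyperplane Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation-based compressors such as DRIVE and EDEN estimate the mean of $n$ vectors in $\mathbb R^d$ with normalized error $O(1/n)$, even when an adversary who cannot see the shared randomness drops a constant fraction of every message. We study an *informed* adversary, who fixes the inputs in advance but chooses the drops after seeing everything. We assume that the input norms arrive reliably and that clients use independent randomness, and we let $n,d\to\infty$.

If an $\varepsilon$ fraction of each client's uniformly rotated coordinates can be dropped, the best server for DRIVE has error exactly $\sin^2(\pi\varepsilon/2)$, for every sign-preserving quantizer (when $\log n=o(d)$).

If an $\varepsilon$ fraction of all transmitted bits can be dropped individually, we determine the minimax error over *all* codes of length $\Omega(d)$. For $\varepsilon\le0.742$ it is $\varepsilon/\alpha_{GW}$, where $\alpha_{GW}\approx0.878$ is the Goemans–Williamson constant. DRIVE's signs attain it with an inefficient server, and a variant attains it in polynomial time. Every code that attains it consists almost entirely of approximate hyperplane signs. For unit-norm inputs and $\varepsilon\le1/2$, the minimax error is $2\varepsilon^2$, and it is attained by spending a $\pi/4$ fraction of the bits on signs and the rest on an erasure code. With packets of two or more bits, the two values become $\varepsilon$ and $\varepsilon^2$.

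## 1 Introduction

In Distributed Mean Estimation (DME), each of $n$ clients compresses a $d$-dimensional vector, and a Parameter Server (PS) estimates the average from the messages. Federated learning solves this problem in every round. It is attractive to do so over a lossy transport, since the PS then does not wait for retransmissions.

Suresh et al. [4] proposed rotating each vector at random before quantizing it. DRIVE [2] sends only the signs of the rotated coordinates and a scale. Vargaftik et al. [1] extended DRIVE to any bit budget and to packet loss, in work that became EDEN [3]. Their estimates remain unbiased when coordinates are dropped, so the Normalized Mean Squared Error (NMSE) still decays as $1/n$. Their adversary may choose both the inputs and the dropped positions, but it may not see the shared randomness. They also leave open how a message should be packed for a lossy network, and suggest that redundancy may help.

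The restriction on the adversary matters, because the seed suggested in [1], a client identifier and an epoch number, is not a secret. This paper removes the restriction for the choice of drops. We obtain three results for such an *informed* adversary, always assuming that the norms of the inputs reach the PS.

First, we find what can be recovered from DRIVE's messages (Section 3). If each client may lose an $\varepsilon$ fraction of its rotated coordinates, the error no longer vanishes as clients are added. For subexponentially many clients, the best server converges to exactly $\sin^2(\pi\varepsilon/2)$. The signs suffice to reach this floor, and even unquantized coordinates cannot lower it.

Second, we solve the minimax problem over all codes when the adversary may drop an $\varepsilon$ fraction of the total traffic (Theorem 4). Table 1 gives the answer. For arbitrary inputs and single-bit packets, DRIVE's signs are optimal at every loss rate. Below loss rate $t_*\approx0.742$, hyperplane signs are essentially the only optimal code (Theorem 5). For unit-norm inputs, redundancy does help, and we give an optimal amount.

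| Packet size | Arbitrary inputs | Unit-norm inputs |
|---|---|---|
| One bit | $\varepsilon/\alpha_{GW}$ for $\varepsilon\le t_*$, then $\sin^2(\pi\varepsilon/2)$ | $2\varepsilon^2$ for $\varepsilon\le\frac12$, then $\sin^2(\pi\varepsilon/2)$ |
| Any fixed size $\ge2$ bits | $\varepsilon$ | $\varepsilon^2$ |

Table 1: The minimax NMSE as $n,d\to\infty$, for messages of $\Omega(d)$ packets and an informed adversary with total budget $\varepsilon$.

Third, if every client may lose an $\varepsilon$ fraction of its bits, general codes have a sharp threshold at $\varepsilon=1/2$ (Theorem 6). Below it, the NMSE is $O(1/n)$. Above it, the NMSE is at least $1/2-o(1)$ for messages of any length, as long as $n\log(n+1)=o(d)$.

Several earlier lines of work are close. Kashin representations tolerate adversarial loss of coefficients [5]. One-bit compressed sensing recovers a vector from hyperplane signs of which some are corrupted [6], and Abdalla and Chen [7] estimate a statistical mean from quantized, corrupted samples. To our knowledge, these works do not give exact minimax values over all codes. Kochman, Mazumdar and Polyanskiy [8] introduced adversarial joint source-channel coding for one sender, where decoding to the center of a smallest enclosing ball is natural. Our drops also resemble the non-random missingness of Ma et al. [9].

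Our lower bound for general codes uses Borell's inequality [10] as it is used in the analysis of Max-Cut [11, 12, 13]. Our upper bounds use a spherical inequality of Bezdek and Schneider [14], whose Euclidean form is due to Linhart [15]. The two inequalities are tight for the same configuration, two points cut by hyperplanes, and this is why the bounds meet.

## 2 Preliminaries

Each client shares randomness with the PS, and the randomness of different clients is independent. Private randomness can be treated as shared in our lower bounds, since this only helps the PS.

**Notation:**

- We write $|\cdot|$ for the Euclidean norm, $a_c=|x_c|$, and $\bar a=(\frac1n\sum_ca_c^2)^{1/2}$.
- We set $e_1(t)=\sin(\pi t/2)$, and $e_B(t)=t$ for $B\ge2$. These functions are concave, increasing and $\frac\pi2$-Lipschitz on $[0,1]$.
- The Goemans–Williamson constant is $\alpha_{GW}=\min_{0<t\le1}t/e_1(t)^2$, and the minimum is attained at $t_*\approx0.7420$. The least concave majorant of $e_1^2$ is
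$$\Psi(t)=\begin{cases}t/\alpha_{GW},&t\le t_*,\\ \sin^2(\pi t/2),&t\ge t_*.\end{cases}$$
- For a bounded set $F$, $\operatorname{rad}(F)$ is the radius of its smallest enclosing ball, and the *center* of $F$ is the center of that ball.
- For points $v_1,\dots,v_k$ with average $\bar v$, we set $\operatorname{spr}(v_1,\dots,v_k)=(\frac1k\sum_j|v_j-\bar v|^2)^{1/2}$. This is a seminorm of the tuple, and it is at most $\operatorname{rad}\{v_j\}$.

It is standard that $\operatorname{rad}(F)^2$ is the supremum of $\mathbb E|V-\mathbb EV|^2$ over finitely supported random points $V\in F$. For $k$ independent copies of $V$, the expectation of $\operatorname{spr}^2$ is $(1-1/k)\,\mathbb E|V-\mathbb EV|^2$. Hence
$$(1-1/k)\operatorname{rad}(F)\le\sup_{v_1,\dots,v_k\in F}\operatorname{spr}(v_1,\dots,v_k).\tag{1}$$

**Problem formulation:** Client $c$ encodes $x_c\in\mathbb R^d$ into $N$ packets of $B$ bits each. The adversary fixes the inputs before the randomness is drawn. It then sees all randomness and all packets, and drops a fraction $\eta_c$ of the packets of client $c$. It has a *per-client budget* $\varepsilon$ if every $\eta_c\le\varepsilon$, and a *total budget* $\varepsilon$ if $\frac1n\sum_c\eta_c\le\varepsilon$. Throughout, $\varepsilon\in(0,1)$ is fixed.

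The PS receives the surviving packets, their positions, and the norms $a_c$. It outputs an estimate $\hat x_{avg}$ of $x_{avg}=\frac1n\sum_cx_c$, and it may decode all clients jointly. As in [3],
$$\mathrm{NMSE}=\mathbb E|\hat x_{avg}-x_{avg}|^2/\bar a^2.$$
The NMSE of a scheme is the supremum over inputs and adversaries.

All our lower bounds use one principle. Suppose two executions with averages $\mu,\mu'$ are coupled so that the PS has the same view on an event $\mathcal E$. Then in one of them the mean squared error is at least
$$\tfrac14\,\mathbb E\big[\mathbf 1_{\mathcal E}\,|\mu-\mu'|^2\big].\tag{2}$$
The inputs may be random here, provided that in each execution they are independent of the shared randomness. Averaging then gives fixed inputs with at least the same error.

## 3 The DRIVE Algorithm under Informed Loss

In the version of DRIVE in [1], client $c$ applies a uniformly random rotation $R_c$, quantizes each coordinate with a sign-symmetric quantizer $Q$, and sends the result together with a scale. In this section, each rotated coordinate can be dropped separately. We call $Q$ *sign-preserving* if $Q(y)$ has the sign of $y$. This includes the Lloyd–Max quantizers with $2^b$ levels, for all integers $b\ge1$.

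The following lemma bounds how far apart vectors can be when they agree on most hyperplane signs. By polarity it is equivalent to the inequality of [14]. We include a short Gaussian proof.

**Lemma 1.** *Let $v_1,\dots,v_k$ be unit vectors, let $r=\operatorname{rad}\{v_j\}$, and let $g$ be a standard Gaussian vector. The signs of the $\langle g,v_j\rangle$ are all equal with probability at most $1-\frac2\pi\arcsin r$.*

**Proof.** Assume $r>0$, and let $o$ be the center. Keep only the distinct points at distance $r$ from $o$. Their convex hull contains $o$. All of them have the same value of $\langle v_j,o\rangle$, and averaging shows that this value is $|o|^2$. Thus the vectors $w_j=v_j-o$ are orthogonal to $o$, have norm $r$, and contain $0$ in their convex hull. Also $|o|^2=1-r^2$.

Let $M=\max_j\langle g,w_j\rangle$, so that $M\ge0$. Let $C_j$ be the cone on which $j$ attains the maximum. These cones partition the space up to null sets, and $C_j$ is closed under adding positive multiples of $w_j$. Given the component of $g$ orthogonal to $w_j$, the event $g\in C_j$ therefore has the form $\langle g,w_j\rangle\ge t$ with $t\in[0,\infty]$. It follows that $M$ stochastically dominates $r|z_1|$, where $z_1$ is standard normal.

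The variable $\langle g,o\rangle$ is independent of $M$. So, with an independent standard normal $z_2$, all signs are negative with probability at most
$$\Pr\big[r|z_1|+\sqrt{1-r^2}\,z_2<0\big]=\tfrac12-\tfrac1\pi\arcsin r.$$
The same bound holds for all signs being positive. ∎

Lemma 1 cannot be applied to one DRIVE client directly, because $d$ signs only confine a vector to an orthant. Our PS instead tests candidate explanations of all the messages together.

Let $h_{c1},\dots,h_{cd}$ be the rows of $\sqrt d\,R_c$. An *explanation* assigns to each client a unit vector $v_c$ and a sign vector $s_c\in\{\pm1\}^d$ that agrees with the received signs. For $p$ in the unit ball of $\mathbb R^k$, let $P_p$ be the law of
$$\Big(\operatorname{sign}\big(\langle g,p\rangle+\sqrt{1-|p|^2}\,z\big),\ g\Big),\qquad (g,z)\sim\mathcal N(0,I_{k+1}).$$

Let $d_{BL}$ be the bounded-Lipschitz distance between probability measures. Given parameters $k,\delta,\tau$, we call an explanation *plausible* if, for every $U\in\mathbb R^{d\times k}$ with orthonormal columns, all but at most $\tau n$ clients satisfy
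$$d_{BL}\big(\nu_c(U),\,P_{U^Tv_c}\big)\le\delta,\tag{3}$$
where $\nu_c(U)$ is the empirical law of the $d$ points $(s_c[i],U^Th_{ci})$.

> **Algorithm 1: DRIVE with a robust PS**
>
> **Client $c$:** Send $a_c$ and the quantized coordinates of $R_cx_c$.
>
> **PS:**
> 1. Let $F$ be the set of averages $\frac1n\sum_ca_cv_c$ over all plausible explanations.
> 2. Output the center of $F$, or $0$ if $F$ is empty.

This PS does not need to know the adversary's budget. It is not computationally efficient. Appendix A proves the following guarantee.

**Theorem 1.** *For every $\gamma>0$ there are $k,\delta,\tau$ and $n_0$ such that the following holds for $n,d\ge n_0$, every sign-preserving $Q$, and all inputs. With probability at least $1-\gamma$, simultaneously for all loss patterns, Algorithm 1 satisfies*
$$|\hat x_{avg}-x_{avg}|\le\frac1n\sum_ca_c\sin\frac{\pi\eta_c}2+\gamma\bar a.$$
*Its error is always at most $2\bar a$.*

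Under a per-client budget, the NMSE is therefore at most $\sin^2(\pi\varepsilon/2)+o(1)$. Neither a better server nor more bits per coordinate can improve this.

**Theorem 2.** *Let $d\to\infty$ and $\log n=o(d)$. Suppose the PS receives the exact value of each surviving coordinate of $R_cx_c$, and also the magnitude of each dropped one. Under a per-client budget $\varepsilon$, every PS has NMSE at least $\sin^2(\pi\varepsilon/2)-o(1)$, even on unit-norm inputs.*

For a sign-symmetric $Q$, the scale used in [1] is a function of the magnitudes. So this PS knows everything that DRIVE's PS knows.

**Proof.** Fix $0<r<\sin(\pi\varepsilon/2)$ and a unit vector $u$. In execution $\sigma\in\{\pm1\}$, the inputs are $x_c=\xi_c/|\xi_c|$, where the $\xi_c\sim\mathcal N(\sigma ru,\frac{1-r^2}dI)$ are independent. As $d\to\infty$, $\langle x_{avg},u\rangle\to\sigma r$ in $L^1$, uniformly in $n$.

Condition on $R_c$, and let $w=\sqrt d\,R_cu$. The coordinates of $y=\sqrt d\,R_c\xi_c$ are independent with laws $\mathcal N(\sigma rw[i],1-r^2)$. The law of $|y[i]|$ does not depend on $\sigma$. Couple the two executions, independently over coordinates, so that the magnitudes are equal and the signs agree as often as possible. The signs of coordinate $i$ then differ with probability equal to the total variation distance between the two laws. This is $\psi(w[i])$, where
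$$\psi(t)=\Pr_{z\sim\mathcal N(0,1)}\big[\sqrt{1-r^2}\,|z|<r|t|\big].$$

The function $\psi$ is bounded and Lipschitz, and its Gaussian mean is $\frac2\pi\arcsin r<\varepsilon$. By concentration on the sphere and Hoeffding's inequality, more than $\varepsilon d$ signs differ with probability $e^{-\Omega(d)}$. With probability $1-o(1)$, this happens for no client.

In either execution, the adversary samples the other execution from the coupling. It drops the coordinates whose signs differ, if its budget allows. The norms $|\xi_c|$ coincide in the two executions, so the PS has the same view. By (2), the NMSE is at least $r^2-o(1)$. Now let $r\to\sin(\pi\varepsilon/2)$. ∎

## 4 Optimal Codes

### 4.1 A Sign Code with an Efficient Server

An averaging PS suffices if the client takes many signs of each of many low-dimensional projections. We start with the code for one projection.

**Lemma 2.** *For all $B$ and $\delta>0$ there is $C$ such that, for all $m$ and $K\ge Cm$, there are matrices $A_1,\dots,A_K\in\mathbb R^{B\times m}$ with the following property. If $F$ is a set of unit vectors and $\operatorname{sign}(A_lv)$ is constant on $F$ for at least $(1-\eta)K$ indices $l$, then $\operatorname{rad}(F)\le e_B(\eta)+\delta$.*

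**Proof.** Let $k=\lceil2/\delta\rceil$. The events $\{A:\operatorname{sign}(Av_1)=\dots=\operatorname{sign}(Av_k)\}$ are fixed Boolean combinations of $kB$ halfspaces, so they form a class of VC dimension $O_{k,B}(m)$. By uniform convergence, for $K\ge Cm$ some sample of Gaussian matrices estimates all their probabilities within $\delta/4$.

Take $v_1,\dots,v_k\in F$, and write their radius as $r=\sin(\pi t/2)$ with $t\in[0,1]$. Lemma 1 gives $(1-t)^B\ge1-\eta-\delta/4$. For $B=1$, this yields $r\le e_1(\eta)+\delta/2$. For $B\ge2$, the inequality $\cos(\pi s/2)\le1-s^2$ on $[0,1]$ yields
$$r\le1-(1-t)^2\le\eta+\delta/4.$$
Now apply (1), using $\operatorname{rad}(F)\le1$. ∎

Fix constants $m$ and $K$ as in Lemma 2. Let $J=\lfloor N/K\rfloor$, and let $\chi$ be the expected norm of a standard Gaussian vector in $\mathbb R^m$. Client $c$ shares independent standard Gaussian matrices $G_{c1},\dots,G_{cJ}\in\mathbb R^{m\times d}$ with the PS.

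> **Algorithm 2: Block sign code**
>
> **Client $c$:** Send $a_c$ and the packets $\operatorname{sign}(A_lG_{cj}x_c)$, for $j\le J$ and $l\le K$.
>
> **PS:**
> 1. Let $\hat v_{cj}$ be the center of the set of unit vectors in $\mathbb R^m$ that agree with the surviving packets of block $(c,j)$.
> 2. Set $\hat x_c=\frac{a_c}{J\chi}\sum_jG_{cj}^T\hat v_{cj}$, and output $\frac1n\sum_c\hat x_c$.

Step 1 is a lookup in a table of constant size. Both sides therefore take $O(dN)$ operations per client. For $N=\Theta(d)$, this is the cost of applying a dense rotation. Appendix B proves the following.

**Theorem 3.** *For all $B$ and $\beta,\gamma>0$ there are $m,K,n_0$ such that the following holds for $n,d\ge n_0$, $N\ge\beta d$ and all inputs. There is a random variable $\zeta$ with $\mathbb E\zeta^2\le\gamma^2$ such that, for every loss pattern and every set $T$ of clients, Algorithm 2 satisfies*
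$$\Big|\frac1n\sum_{c\in T}(\hat x_c-x_c)\Big|\le\frac1n\sum_{c\in T}a_c\,e_B(\eta_c)+\zeta\bar a.$$

We allow arbitrary sets $T$ because the adversary will later decide which clients are decoded in this way. The next lemma shows that it gains little from such a choice.

**Lemma 3.** *Let $z_1,\dots,z_n\in\mathbb R^d$ be independent and centered, with $\operatorname{Cov}(z_c)\preceq\frac Cda_c^2I$. Then*
$$\mathbb E\max_T\Big|\frac1n\sum_{c\in T}z_c\Big|^2\le C\bar a^2\Big(\frac1n+\frac1{\sqrt d}\Big).$$

**Proof.** For every $T$, we have $|\sum_{c\in T}z_c|^2\le\sum_{c,c'}|\langle z_c,z_{c'}\rangle|$. A diagonal term has mean at most $Ca_c^2$. An off-diagonal term has second moment $\operatorname{tr}(\operatorname{Cov}(z_c)\operatorname{Cov}(z_{c'}))\le C^2a_c^2a_{c'}^2/d$. ∎

**A protected code:** We also need a conventional code with redundancy. For every $\gamma>0$, there are efficiently constructible binary linear codes of positive rate and relative distance greater than $\frac12-\gamma$ [16]. Use such a code, of length $\Omega(d)$, to send $N'=\Omega(d)$ signs $s_l=\operatorname{sign}\langle g_l,x_c\rangle$, where the $g_l$ are shared standard Gaussian vectors.

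If at most a $\frac12-\gamma$ fraction of the codeword is dropped, the PS recovers all the signs by linear algebra. It then forms
$$a_c\sqrt{\pi/2}\cdot\frac1{N'}\sum_ls_lg_l.$$
This vector is defined whether or not the PS recovers it. It has mean $x_c$ and covariance at most $\frac{\pi a_c^2}{2N'}I$, so Lemma 3 applies to its error.

### 4.2 Confusing Two Inputs

We now turn to arbitrary codes with $B=1$. Fix $\theta\in[\pi/2,\pi)$, and let $\rho=-\cos\theta$. Let $X,X'$ be standard Gaussian vectors in $\mathbb R^d$ with coordinatewise correlation $-\rho$. We call $(X/|X|,X'/|X'|)$ a *$\theta$-pair*. Its angle tends to $\theta$ in probability as $d\to\infty$.

Let $S(f)=\mathbb E[f(X)f(-X')]$ be the noise stability of $f$ at correlation $\rho$. It is a positive semidefinite quadratic form. Borell's inequality [10] states that every $f:\mathbb R^d\to[-1,1]$ of Gaussian mean zero satisfies
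$$S(f)\le S^*:=\tfrac2\pi\arcsin\rho.$$

Once the randomness is fixed, each transmitted bit is a function $f$ from the unit sphere to $\{\pm1\}$. Extend it to $\mathbb R^d$ by normalizing its argument, and split it into its odd and even parts $f_o$ and $f_e$, as in [13]. Then
$$\Pr[f(X)\ne f(X')]=\frac{1+S(f_o)-S(f_e)}2\le\frac{1+S^*}2=\frac\theta\pi.\tag{4}$$
Thus no bit separates a $\theta$-pair more often than a hyperplane does.

**Lemma 4.** *Let $n,d\to\infty$, and let $T$ be a set of $(\lambda+o(1))n$ clients, where $\lambda>0$. Suppose that, on a $\theta$-pair, the expected fraction of their bits that differ is at most $t$, and that $\lambda t<\varepsilon$. Under a total budget $\varepsilon$, the NMSE is at least $\lambda\sin^2(\theta/2)-o(1)$ for arbitrary inputs, and at least $\lambda^2\sin^2(\theta/2)-o(1)$ for unit-norm inputs.*

**Proof.** By averaging, there are fixed unit vectors $x,x'$ at angle $\theta+o(1)$ for which the expected fraction of differing bits is at most $t+o(1)$. Give every client in $T$ the input $x$ in one execution and $x'$ in the other, with the same randomness. Give all other clients the same input in both executions. This input is $0$ in the first case and any unit vector in the second.

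The clients are independent. So, with probability $1-o(1)$, at most $(\lambda t+o(1))nN\le\varepsilon nN$ bits differ, and the adversary drops exactly those. The two averages are at distance $2\lambda\sin(\theta/2)+o(1)$. Finally, $\bar a^2$ is $\lambda+o(1)$ in the first case and $1$ in the second. Apply (2). ∎

### 4.3 The Minimax NMSE under a Total Budget

**Theorem 4.** *Fix $B\ge1$, $\beta>0$ and a total budget $\varepsilon$. Let $n,d\to\infty$, with any $N\ge\beta d$. The infimum of the NMSE over all schemes converges to the value in Table 1, and schemes running in time polynomial in $n,d,N$ come arbitrarily close to it.*

*For $B=1$, $N=d$ and arbitrary inputs, the value $\Psi(\varepsilon)$ is also attained by DRIVE's signs with Algorithm 1, for all $\varepsilon$ at once.*

**Proof.** *Lower bounds.* For any $B$, the adversary can drop the entire messages of $\lfloor\varepsilon n\rfloor$ clients, whose inputs are either all $x$ or all $-x$. As in Lemma 4, this gives the bounds $\varepsilon$ and $\varepsilon^2$.

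For $B=1$, inequality (4) lets us apply Lemma 4 with $\theta=\pi t$, for any $t\in[\frac12,1)$ with $t\ge\varepsilon$, and let $\lambda$ increase to $\varepsilon/t$. For arbitrary inputs, take $t=\max(\varepsilon,t_*)$, which gives $\Psi(\varepsilon)$. For unit-norm inputs, take $t=\max(\varepsilon,\frac12)$. This gives $2\varepsilon^2$ when $\varepsilon\le\frac12$, and $\sin^2(\pi\varepsilon/2)$ otherwise.

*Upper bounds from signs alone.* Apply Theorem 3 with $T$ the set of all clients, or Theorem 1 for DRIVE. By Cauchy–Schwarz,
$$\Big(\frac1n\sum_ca_ce_B(\eta_c)\Big)^2\le\bar a^2\cdot\frac1n\sum_ce_B(\eta_c)^2.$$
For $B=1$, the last average is at most $\Psi(\varepsilon)$, by concavity of $\Psi$. For $B\ge2$, it is at most $\varepsilon$. For unit-norm inputs, concavity gives $\frac1n\sum_ce_B(\eta_c)\le e_B(\varepsilon)$ directly. Letting $\gamma\to0$ proves every entry of the table except $2\varepsilon^2$.

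*Unit-norm inputs, $B=1$ and $\varepsilon\le\frac12$.* Each client spends $\lfloor\pi N/4\rfloor$ bits on Algorithm 2 and the rest on the protected code. The PS uses the protected estimate when at most a $\frac12-\gamma$ fraction of that part is lost. By Lemma 3, these clients contribute $o(1)$ to the error in $L^2$, however the adversary selects them.

For every other client, the PS uses Algorithm 2. Suppose such a client loses a fraction $t_c$ of its sign part. Then
$$\eta_c\ge\frac\pi4t_c+\frac12\Big(1-\frac\pi4\Big)-\gamma-o(1).$$
The tangent to $e_1$ at $\frac12$ gives
$$e_1(t_c)\le\sqrt2\Big[\frac\pi4t_c+\frac12\Big(1-\frac\pi4\Big)\Big]\le\sqrt2\,\big(\eta_c+\gamma+o(1)\big).$$
Apply Theorem 3 to the set of these clients. The total error in $L^2$ is at most $\sqrt2\,\varepsilon+O(\gamma)+o(1)$. ∎

**The value of a secret seed:** The attack that gives $\varepsilon$ and $\varepsilon^2$ does not use the shared randomness. Against an adversary who cannot see the randomness or the packets, these values are achievable even for $B=1$ and $N=d$. The PS discards the at most $\varepsilon n/(1-\gamma)$ clients that lose more than a $1-\gamma$ fraction, and uses the unbiased estimates of [3] for the rest.

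With single-bit packets, seeing the randomness therefore multiplies the optimal error by exactly $1/\alpha_{GW}$ for arbitrary inputs and $\varepsilon\le t_*$. The factor is exactly $2$ for unit-norm inputs and $\varepsilon\le\frac12$. With larger packets, the adversary gains nothing in the limit.

### 4.4 Only Hyperplane Signs Are Optimal

For a function $f$ from the unit sphere to $\{\pm1\}$, let
$$\Delta(f)=\inf_{|v|=1}\Pr_x\big[f(x)\ne\operatorname{sign}\langle v,x\rangle\big],$$
where $x$ is uniform on the sphere.

**Theorem 5.** *Let $B=1$, fix a total budget $\varepsilon<t_*$, and let $n,d\to\infty$. Suppose a sequence of schemes has NMSE tending to $\varepsilon/\alpha_{GW}$ on arbitrary inputs. Then the average of $\Delta(f)$ over the clients, the bit positions and the randomness tends to $0$.*

We use the stability theorem of Mossel and Neeman [17] in the following form. Fix $\rho\in(0,1)$. If $f:\mathbb R^d\to\{\pm1\}$ has mean zero and $S(f)\ge S^*-o(1)$, then $f$ agrees with some $\operatorname{sign}\langle v,\cdot\rangle$ outside a set of Gaussian measure $o(1)$, uniformly in $d$.

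**Proof.** Take $\theta=\pi t_*$, and let $D(f)\ge0$ be the slack in (4). Suppose that, along a subsequence, the average slack is at least some $\delta\in(0,t_*)$. Choose $\lambda$ with
$$\varepsilon/t_*<\lambda<\min\{1,\ \varepsilon/(t_*-\delta)\}.$$
Apply Lemma 4 with $t=t_*-\delta$ to the $\lfloor\lambda n\rfloor$ clients of largest average slack. The limiting NMSE is then at least $\lambda\sin^2(\theta/2)>\varepsilon/\alpha_{GW}$, a contradiction. So the average slack tends to $0$.

It remains to show that $D(f)\to0$ forces $\Delta(f)\to0$, uniformly in $d$. Let $h(x)=|f_e(x)|\operatorname{sign}(x[1])$. The functions $f_\pm=f_o\pm h$ are odd and $\pm1$-valued almost everywhere. They satisfy
$$S(f_+)+S(f_-)=2S(f_o)+2S(h),\qquad S(f_o)\ge S^*-2D(f).$$
Since $S(f_\pm)\le S^*$, we get $S(f_\pm)\ge S^*-4D(f)$ and $S(h)\le2D(f)$.

By [17], each $f_\pm$ is close to $\operatorname{sign}\langle v_\pm,\cdot\rangle$ for some unit vector $v_\pm$. The Hermite expansion gives $S(h)\ge\rho\,|\mathbb E[h(X)X]|^2$. Since $h=(f_+-f_-)/2$, it follows that $|v_+-v_-|\to0$. Thus $h=0$ outside a set of vanishing measure, and $f=f_+$ wherever $h=0$. ∎

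### 4.5 Per-Client Budgets

Under a known per-client budget, redundancy can remove the floor of Theorem 2. It does so only up to the Plotkin bound.

**Theorem 6.** *Let $B=1$, fix a per-client budget $\varepsilon$, and let $d\to\infty$.*

*(a) If $\varepsilon<\frac12$ and $N\ge\beta d$, then NMSE $O_{\beta,\varepsilon}(1/n)$ is achievable.*

*(b) If $\varepsilon>\frac12$ and $n\log(n+1)=o(d)$, then every scheme, with any $N$, has NMSE at least $\frac12-o(1)$.*

*(c) If $\varepsilon>\frac12$ and $n=1$, the lower bound improves to $\sin^2(\pi\varepsilon/2)-o(1)$. For every $\gamma>0$, NMSE $\sin^2(\pi\varepsilon/2)+\gamma$ is achievable with $N=O_\gamma(d)$.*

**Proof.** The protected code gives (a). Lemma 2 with $m=d$, decoded to the center of the consistent set, gives the upper bound in (c).

For the lower bounds, give all clients the same uniformly random unit vector, and fix the shared randomness. Let $r=1/\sqrt2$ in case (b). In case (c), let $r=\sin(\theta/2)$ for some $\theta\in[\pi/2,\pi\varepsilon)$. Fix a small $\gamma>0$. Partition the sphere into finitely many cells of diameter at most $\gamma$, on each of which all messages are constant.

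Call two cells *confusable* if their distance is at least $2r-5\gamma$ and, for each client, their messages differ in at most $\varepsilon N$ bits. We claim that, for large $d$, every union $A$ of cells with measure at least $\gamma$ contains a confusable pair.

In case (b), a cap $\{x:\langle x,v\rangle>\gamma\}$ has measure at most $e^{-\gamma^2d/2}$. We can therefore greedily choose $\gamma e^{\gamma^2d/2}$ points of $A$ with pairwise inner products at most $\gamma$. If no two of their cells are confusable, color each pair by a client whose two messages differ in more than $\varepsilon N$ bits. By Plotkin's argument [16], any $k$ binary words have average relative distance at most $\frac k{2(k-1)}$. So, for some $k=k(\varepsilon)$, there is no monochromatic $k$-clique. Ramsey's theorem then bounds the number of points by $(n+1)^{nk}=e^{o(d)}$, a contradiction.

In case (c), define a new code that assigns to each point the message of the nearest cell of $A$. By concentration on the sphere, both members of a $\theta$-pair lie within $\gamma$ of $A$ with probability $1-o(1)$. By (4), their new messages differ in an expected fraction at most $\theta/\pi<\varepsilon$ of the bits. Hence there are two points within $\gamma$ of $A$, at distance at least $2r-\gamma$, whose new messages differ in at most $\varepsilon N$ bits. Their nearest cells are confusable. This proves the claim.

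Now repeatedly choose two confusable cells that both have unmatched probability mass, and match equal masses until one of them is exhausted. By the claim, less than $\gamma$ of the mass remains unmatched. Given the input's cell, the adversary draws a partner cell according to this matching and drops the bits on which the two differ.

Given the matched pair, both cells are equally likely and produce the same view. The error is therefore at least $(1-\gamma)(r-5\gamma/2)^2$. Average over the shared randomness and let $\gamma\to0$. In case (c), also let $\theta\to\pi\varepsilon$. ∎

## 5 Conclusions and Future Work

We determined the limiting error of DRIVE, and the minimax error of all codes under a total loss budget, when the adversary sees the shared randomness before dropping packets. For arbitrary inputs and single-bit packets, DRIVE's signs are optimal, and the error is governed by the Goemans–Williamson constant. For unit-norm inputs and loss rates up to one half, an optimal packing spends a $\pi/4$ fraction of the bits on signs and the rest on an erasure code.

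Several questions remain open. Our results are asymptotic, and we have not optimized their convergence rates or the table size in Algorithm 2. Algorithm 1 is inefficient and Algorithm 2 uses dense projections, so we do not obtain an $O(d\log d)$ implementation. Theorem 2 lets the adversary drop single coordinates, and it does not give DRIVE's floor for packets that hold many coordinates. Finally, for a per-client budget above one half and many clients in the range of Theorem 6(b), we only know that the minimax error lies between $1/2$ and $\sin^2(\pi\varepsilon/2)$.

## A Proof of Theorem 1

Set $k=\lceil4/\gamma\rceil$ and $\tau=\gamma^2/(16k)$. A client with $x_c=0$ has weight zero, so we may assign it any fixed direction. The set $F$ lies in the ball of radius $\bar a$ around the origin, and so does its center. This gives the unconditional bound $2\bar a$.

**Step 1: laws with a large common part have close parameters.** Suppose $P_{p_1},\dots,P_{p_k}$ all dominate one measure of mass $1-\eta$. We claim that $\operatorname{rad}\{p_j\}\le e_1(\eta)$.

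Lift $p_j$ to the unit vector $q_j=(p_j,\sqrt{1-|p_j|^2})$, and let $\sigma_j=\operatorname{sign}\langle(g,z),q_j\rangle$. Given $g$, each event $\{\sigma_j=1\}$ is an upper half-line in $z$, possibly empty or the whole line. These events are therefore nested, and
$$1-\eta\le\mathbb E\sum_{\sigma=\pm1}\min_j\Pr[\sigma_j=\sigma\mid g]=\Pr[\sigma_1=\dots=\sigma_k].$$
Lemma 1 gives $\operatorname{rad}\{q_j\}\le e_1(\eta)$. Projection does not increase the radius, which proves the claim.

**Step 2: the choice of $\delta$.** There is $\delta>0$ with the following property. If $d_{BL}(\nu_j,P_{p_j})\le\delta$ for all $j\le k$, and the $\nu_j$ all dominate one measure of mass $1-\eta$, then
$$\operatorname{rad}\{p_j\}\le e_1(\eta)+\gamma/4.\tag{5}$$

Otherwise, take counterexamples with $\delta\to0$, and pass to a subsequence on which $\eta$ and the $p_j$ converge. The map $p\mapsto P_p$ is weakly continuous on the closed unit ball, so each $\nu_j$ converges weakly to the limiting $P_{p_j}$. The dominated measures are then tight. Any weak limit of them has the limiting mass and is dominated by every limiting $P_{p_j}$. This contradicts Step 1.

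**Step 3: the truth is plausible.** Consider the explanation with $v_c=x_c/a_c$ and the true signs. Its plausibility does not depend on the loss pattern.

Fix $U$ and a client $c$. Let $W\in\mathbb R^{d\times(k+1)}$ have orthonormal columns, with first column $v_c$ and with range containing that of $U$. The matrix $\sqrt d\,R_cW$, whose rows are $y_i=W^Th_{ci}$, has the law of $G(G^TG/d)^{-1/2}$ for a standard Gaussian matrix $G$. By Sanov's theorem and the concentration of $G^TG/d$, the empirical law of the $y_i$ lies in any fixed weak neighborhood of $\mathcal N(0,I_{k+1})$, except with probability $e^{-\Omega(d)}$.

The map $y\mapsto(\operatorname{sign}y[1],y)$ is continuous almost everywhere under the Gaussian law. So the same statement holds for the images of these measures under this map. Applying the contraction $U^TW$ to the second component does not increase $d_{BL}$, and it turns the two images into $\nu_c(U)$ and $P_{U^Tv_c}$. Thus, for some $\kappa=\kappa(k,\delta)>0$ and all large $d$,
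$$\Pr\big[d_{BL}(\nu_c(U),P_{U^Tv_c})>\delta/2\big]\le e^{-\kappa d}.$$
By independence, this event occurs for more than $\tau n$ clients with probability at most $2^ne^{-\kappa\tau nd}$.

Choose $\delta'\le\min(1,\delta/4)$ such that $|p-p'|\le\delta'$ implies $d_{BL}(P_p,P_{p'})\le\delta/4$. Since $\frac1d\sum_ih_{ci}h_{ci}^T=I$, we also have
$$d_{BL}\big(\nu_c(U),\nu_c(U')\big)\le\|U-U'\|_F.$$
It therefore suffices to control a $\delta'$-net of the matrices $U$ in Frobenius norm. Such a net has at most $(3\sqrt k/\delta')^{kd}$ elements. The truth is plausible except with probability
$$(3\sqrt k/\delta')^{kd}\,2^n\,e^{-\kappa\tau nd},$$
which is at most $\gamma$ once $n$ and $d$ are both large enough.

**Step 4: the plausible averages have a small radius.** Fix any loss pattern. Take $k$ plausible explanations, with vectors $v_c^1,\dots,v_c^k$ and averages $\mu_1,\dots,\mu_k$. Choose $U$ whose range contains all the $\mu_j$.

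All but at most $k\tau n$ clients satisfy (3) in all $k$ explanations. For such a client, the $k$ empirical laws share the points of the surviving coordinates, which have total mass $1-\eta_c$. So (5) applies to the points $U^Tv_c^j$. For any other client, these points have radius at most $1$. Since $\operatorname{spr}$ is a seminorm,
$$
\begin{aligned}
\operatorname{spr}(\mu_1,\dots,\mu_k)&=\operatorname{spr}(U^T\mu_1,\dots,U^T\mu_k)\\
&\le\frac1n\sum_ca_c\operatorname{spr}(U^Tv_c^1,\dots,U^Tv_c^k)\\
&\le\frac1n\sum_ca_ce_1(\eta_c)+\frac\gamma4\bar a+\sqrt{k\tau}\,\bar a.
\end{aligned}
$$
The last term bounds the exceptional clients by Cauchy–Schwarz, and it equals $\gamma\bar a/4$. By (1) and $\operatorname{rad}(F)\le\bar a$,
$$\operatorname{rad}(F)\le\frac1n\sum_ca_ce_1(\eta_c)+\gamma\bar a.$$
On the event of Step 3, $x_{avg}\in F$, so it lies within $\operatorname{rad}(F)$ of the output. ∎

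## B Proof of Theorem 3

Fix $\delta\in(0,\frac12)$. Choose $m$ so that $\chi\ge1/\delta$, and take $K$ from Lemma 2. For large $d$, we have $J\ge\beta d/(2K)$. Clients with $x_c=0$ are decoded exactly, so we omit them. Define
$$v_{cj}=\frac{G_{cj}x_c}{|G_{cj}x_c|},\qquad\tilde x_c=\frac{a_c}{J\chi}\sum_jG_{cj}^Tv_{cj}.$$
We bound $\tilde x_c-x_c$ and $\hat x_c-\tilde x_c$ separately.

**The projection error.** For a unit vector $x$ and a standard Gaussian matrix $G$, the vector $G^TGx/|Gx|$ is $|Gx|\,x$ plus an independent $\mathcal N(0,I-xx^T)$ vector. Its mean is $\chi x$. Its covariance is at most $I$, because $\operatorname{Var}|Gx|\le1$. Hence $\tilde x_c-x_c$ is centered, with covariance at most $a_c^2I/(J\chi^2)$. By Lemma 3,
$$\max_T\Big|\frac1n\sum_{c\in T}(\tilde x_c-x_c)\Big|$$
has $L^2$ norm $o(\bar a)$ as $n,d\to\infty$.

**The decoding error.** Let $\eta_{cj}$ be the fraction of packets lost in block $(c,j)$. The vector $v_{cj}$ agrees with the surviving packets, so Lemma 2 gives
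$$r_{cj}:=|\hat v_{cj}-v_{cj}|\le\min\{1,\ e_B(\eta_{cj})+\delta\}.$$
Fewer than $K$ packets are unused, so the average of $\eta_{cj}$ over $j$ is at most $\eta_c+1/J$. By concavity, the average of $r_{cj}$ over $j$ is at most $e_B(\eta_c)+2\delta$ for large $d$.

Put $w_c=a_c/(nJ)$. For a unit vector $u$, define
$$Z(u)=\sum_{c,j}w_c\Big(\frac{|G_{cj}u|}\chi-1\Big)_+,\qquad Z^*=\sup_{|u|=1}Z(u).$$
These variables depend on neither the loss pattern nor $T$. Since $r_{cj}\le1$,
$$\Big\langle u,\frac1n\sum_{c\in T}(\hat x_c-\tilde x_c)\Big\rangle\le\sum_{c\in T}\sum_jw_cr_{cj}\frac{|G_{cj}u|}\chi\le\frac1n\sum_{c\in T}a_ce_B(\eta_c)+2\delta\bar a+Z^*.$$

It remains to bound $Z^*$. Note that $\sum_{c,j}w_c\le\bar a$. For a fixed $u$, this gives $\mathbb EZ(u)\le\bar a/\chi\le\delta\bar a$. As a function of the Gaussian entries, $Z(u)$ has Lipschitz constant at most $\bar a/\sqrt{nJ}$.

Let $Z'$ be the maximum of $Z$ over a $\delta$-net of the sphere with at most $(3/\delta)^d$ points. Gaussian concentration gives
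$$\|Z'\|_{L^2}\le\delta\bar a+O\Big(\bar a\sqrt{\frac{d\log(3/\delta)}{nJ}}\Big)=\delta\bar a+o(\bar a).$$
If $|u-u'|\le\delta$, then
$$|Z(u)-Z(u')|\le\sum_{c,j}w_c\frac{|G_{cj}(u-u')|}\chi\le\delta(\bar a+Z^*).$$
Therefore $Z^*\le2Z'+2\delta\bar a$.

Combining the two errors proves the stated inequality with $\|\zeta\|_{L^2}\le6\delta+o(1)$. Take $\delta\le\gamma/7$ and $n_0$ large enough. ∎
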